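# Compensating Smooth, Slowly Varying Unmatched Uncertainties under Constraints: An Exact Slope Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines when an unknown, state-dependent, unmatched uncertainty can be compensated in a constrained linear system with measured state. The uncertainty is bounded, and its Jacobian is Lipschitz with rows in known convex sets scaled by a slope bound $L$. The uncertainty and the set point drift at rate at most $l$. The error is the output error plus the state velocity. We assume that the tightened constraints let the nominal system cross its own tube around every possible steady state, a condition independent of $L$.

An ultimate error of order $l$ can then be guaranteed, for every curvature bound, if and only if every frozen linearization is stabilizable and has no zero at the origin. Below the resulting threshold $L^*$, one controller achieves this while enforcing the constraints. Above it, and for large curvature bounds, every deterministic causal controller has a worst-case error bounded away from zero as $l\to0$. For every $L$, the time-averaged error can still be made $O(1/\log(1/l))$. With one uncertain channel and a stabilizability condition, it can be made $O(\sqrt l)$. Both orders are optimal under explicit conditions.

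## 1 Introduction

Controllers for aircraft and spacecraft have to respect hard limits while working from imperfect models. Tube model predictive control (MPC) does so by planning for a nominal model under tightened constraints [2]. Tao, Zhao, Kolmanovsky and Hovakimyan [1] shrink the tube by canceling the matched uncertainty with an $\mathcal L_1$ adaptive controller [3]. Their scheme, UC-MPC, only attenuates the unmatched uncertainty. This part contributes a peak-to-peak gain times its amplitude to the error bound, even if it is a model error that hardly changes with time. This raises the question of when any controller can remove its effect.

For a linear plant and a constant disturbance, the answer is classical. Integral action works exactly when the plant is stabilizable and has no zero at the origin [4]. A state-dependent uncertainty closes an additional feedback loop, and existing results restrict this loop. They assume a small gain [3], a small mismatch [5], a stable plant with a suitable steady-state map [6], a minimum-phase normal form [7], or a known parametrization with a family of control Lyapunov functions [8].

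The closest work is that of Berberich et al. [9], who control an unknown time-invariant plant whose linearizations are controllable and satisfy rank conditions. They prove practical stability under input constraints, assuming persistent excitation and an initial state near the steady-state manifold. Prajapat et al. [10] learn time-invariant dynamics safely without resets, assuming that every candidate model can be steered between any two points of a safe set. All these conditions are sufficient ones. We seek the exact limit over all controllers, as Xie and Guo [11] did for a scalar discrete-time plant.

It is not evident that linearizations can decide this question. A nonlinear system whose Jacobian is Hurwitz everywhere may still oscillate, since the Kalman conjecture is false [12]. Here the nonlinearity is also unknown and drifting, and the constraints must hold while it is learned.

**Contributions**: We consider bounded, smooth uncertainties that drift at rate $l$ (Assumption 1), with accurate estimates (Assumption 2) and enough room in the constraints (Assumption 3). The error measures both the output offset and the state velocity.

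- Theorem 1 shows that the classical test, applied to each frozen linearization separately, is the exact condition for an ultimate error of order $l$. No small-gain condition, common Lyapunov function or triangular structure is needed. The admissible slope can be infinite when the small-gain limit is finite.
- Theorem 2 gives mean errors of order $1/\log(1/l)$ for every slope, and of order $\sqrt l$ for one uncertain channel under a stabilizability condition. It also gives conditions under which these orders are optimal.

The lower bounds hold for all deterministic causal controllers once the curvature bound is large enough.

Several ingredients are borrowed. The tube architecture is that of [1,2], and using a learned model only for performance follows [13]. Fixed-point proofs of controllability under bounded nonlinearities go back at least to Lukes [14]. Counting the failures of consistent models by packing is in the spirit of [15]. The local laws use the velocity form [16], performance-based switching [17,18] and low-gain integral action [6].

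*Notations*: $\|\cdot\|$ is the Euclidean or induced norm, and $\mathbb B(\eta)$ is the closed ball of radius $\eta$. The symbols $\oplus$ and $\ominus$ denote the Minkowski sum and Pontryagin difference, and $\mathbf e_j$ is a unit coordinate vector. $\Theta$ always denotes a diagonal matrix with entries in $[0,1]$. The constants hidden in $\lesssim$ and $O(\cdot)$ depend only on the problem data, including $L$ and $M$ below. They do not depend on $l$, $\nu$, $\delta$ or the realization of the uncertainty.

## 2 Problem Statement

Consider
$$\dot x=Ax+B\big(u+f(t,x)\big)+B_uw(t,x),\qquad z=Cx,\qquad x(0)=x_0,\tag{1}$$
where $x\in\mathbb R^n$, $u,z\in\mathbb R^m$, $w\in\mathbb R^q$, $q\ge1$ and $\operatorname{rank}[B\ B_u]=m+q$. The constraints are $x\in\mathcal X$ and $u\in\mathcal U$, with both sets compact and convex. The output $z$ should follow a set point $r(t)$.

Let $\mathcal D_1,\dots,\mathcal D_q\subset\mathbb R^{1\times n}$ be compact convex sets containing $0$. Let $\mathcal D$ be the set of matrices whose $j$th row lies in $\mathcal D_j$ for each $j$. This allows individual Lipschitz bounds, as well as knowledge of which states enter which channel.

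**Assumption 1.**

1. $f$ takes values in a known compact convex set $\mathcal F$.
2. $w$ takes values in $\mathcal W=\prod_j[-b_j,b_j]$, where $b_j>0$. It has a Jacobian $J=\partial w/\partial x$, and for all $t,s\ge0$ and $x,y\in\mathbb R^n$,
$$J(t,x)\in L\mathcal D,\qquad \|J(t,x)-J(t,y)\|\le M\|x-y\|,\qquad \|w(t,x)-w(s,x)\|\le l|t-s|.$$
3. $r$ is $l$-Lipschitz and takes values in a compact set $\mathcal R\ni0$.

**Assumption 2.** The state is measured. The controller receives measurable estimates $\hat f(t)\in\mathcal F$ and $\hat w(t)$ of $f(t,x(t))$ and $w(t,x(t))$, each with error at most $\nu\le\nu_0$.

We put $\varepsilon=l+\nu$.

**Remark 1.** Only current values are estimated, and $\dot x-Ax-Bu$ determines them. If $f$ is Lipschitz, a backward difference gives, after the first sample, an error proportional to the sampling time. The matched uncertainty need not vary slowly.

A *controller* is a deterministic causal map from $(x,\hat f,\hat w,r)$ to $u$ under which (1) has an absolutely continuous solution on $[0,\infty)$. It is *safe* if the constraints hold for all admissible uncertainties. The error
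$$E(t)=\|\dot x(t)\|+\|z(t)-r(t)\|$$
vanishes exactly when the plant is at rest on the set point. Define
$$\operatorname{peak}E=\lim_{T\to\infty}\operatorname*{ess\,sup}_{t\ge T}E(t),\qquad \operatorname{mean}E=\limsup_{T\to\infty}\frac1T\int_0^TE\,dt.$$

**The goal of this paper** is to find controllers that

- (O1) are safe,
- (O2) achieve $\operatorname{peak}E\lesssim\varepsilon$, with a uniform transient bound, whenever this is possible, and
- (O3) keep $\operatorname{mean}E$ small when (O2) is impossible.

## 3 Overview of the Framework

We apply $u=v-\hat f$ with $v\in\mathcal V=\mathcal U\ominus(-\mathcal F)$. Then
$$\dot x=Ax+Bv+B_uw(t,x)+d,\qquad \|d\|\le\|B\|\nu .$$
The controller first uses tube maneuvers to learn a coarse model and approach a steady state (Section 4). It then hands over to a local law (Section 5).

### 3.1 Frozen Linearizations

For $\Delta\in\mathbb R^{q\times n}$, let
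$$A_\Delta=A+B_u\Delta,\qquad P(\Delta)=\begin{bmatrix}A_\Delta&B\\ C&0\end{bmatrix}.$$
Throughout, $(A,B)$ is controllable and $P(0)$ is invertible. Put $\pi(\Delta)=\det P(\Delta)/\det P(0)$.

Call $\Delta$ *regular* if $(A_\Delta,B)$ is stabilizable and $\pi(\Delta)\ne0$. The **slope threshold** is
$$L^*=\sup\{L\ge0:\ \text{every }\Delta\in L\mathcal D\text{ is regular}\}\in(0,\infty].$$
The regular matrices form an open set, and the sets $L\mathcal D$ are compact and nested. Hence all of $L\mathcal D$ is regular if and only if $L<L^*$.

Define the steady state for a constant disturbance $\omega$, and the residual $R$, by
$$\begin{bmatrix}\bar x(\omega,r)\\ \bar v(\omega,r)\end{bmatrix}=P(0)^{-1}\begin{bmatrix}-B_u\omega\\ r\end{bmatrix},\qquad R=\begin{bmatrix}Ax+Bv+B_uw(t,x)\\ Cx-r\end{bmatrix}.$$
Then $E\lesssim\|R\|+\nu$. With $w=w(t,x)$, we also have
$$\begin{bmatrix}x\\ v\end{bmatrix}=\begin{bmatrix}\bar x(w,r)\\ \bar v(w,r)\end{bmatrix}+P(0)^{-1}R.\tag{2}$$

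### 3.2 Tube and Tightened Constraints

Fix $K_x$ such that $A_m=A+BK_x$ is Hurwitz. As in [1], we use a nominal system that is never reset:
$$\dot x_{\rm n}=Ax_{\rm n}+Bv_{\rm n},\qquad x_{\rm n}(0)=x_0,\qquad v=v_{\rm n}+K_x(x-x_{\rm n}).$$
The deviation $e=x-x_{\rm n}$ satisfies
$$\dot e=A_me+B_uw+d,\qquad e(0)=0.\tag{3}$$
Let $\mathcal Z=-\mathcal Z$ be a box containing all solutions of (3) for measurable $w(\cdot)\in\mathcal W$ and $\|d\|\le\|B\|\nu_0$. Put $\mathcal X_{\rm n}=\mathcal X\ominus\mathcal Z$ and $\mathcal V_{\rm n}=\mathcal V\ominus K_x\mathcal Z$.

**Assumption 3** (Room). There are $\eta,\tau>0$ and a polytope $\mathcal N\ni x_0$ such that, with $\mathcal S=\bar x(\mathcal W,\mathcal R)\oplus\mathbb B(\eta)$:

1. $\mathcal S\oplus\mathcal Z\subset\mathcal N$ and $\bar v(\mathcal W,\mathcal R)\oplus\mathbb B(\eta)\subset\mathcal V$.
2. For each ordered pair $(i,j)$ of vertices of $\mathcal N$, some input $v_{ij}$ steers the nominal system from vertex $i$ to vertex $j$ in time $\tau$, with $x_{\rm n}\in\mathcal X_{\rm n}$ and $v_{\rm n}\in\mathcal V_{\rm n}$.

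**Remark 2.** Assumption 3 does not involve $L$, $M$ or $l$. By controllability and scaling, it holds if $\mathcal X$ and $\mathcal V$ contain $0$ in their interiors and $\mathcal W$, $\mathcal R$, $\nu_0$, $x_0$ are small enough. Since $M$ is arbitrary, a small amplitude does not imply a small slope.

Fix continuous barycentric coordinates $\alpha_i$ on $\mathcal N$, for example from a triangulation. Our controllers use two modes.

- A **transfer** to $y\in\mathcal N$, started at time $t$, applies $v_{\rm n}=\sum_{i,j}\alpha_i(x_{\rm n}(t))\alpha_j(y)v_{ij}$ for time $\tau$.
- A **free mode** starts with $(x,v)$ in the interior of $\mathcal S\times\mathcal V$. It applies any continuous $v$ and sets $v_{\rm n}=v-K_xe$. It stops no later than the time at which $(x,v)$ reaches the boundary.

**Lemma 1.** Under Assumptions 1–3, $x_{\rm n}\in\mathcal N$ at the end of every mode, and every sequence of modes satisfies the constraints.

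*Proof.* Equation (3) holds in both modes, so $e\in\mathcal Z$. By convexity, a transfer respects $\mathcal X_{\rm n}$ and $\mathcal V_{\rm n}$ and ends at $x_{\rm n}=y$. Hence $x\in\mathcal X$ and $v\in\mathcal V$. In a free mode, $v\in\mathcal V$, $x\in\mathcal S\subset\mathcal N\subset\mathcal X$ and $x_{\rm n}=x-e\in\mathcal S\oplus\mathcal Z\subset\mathcal N$. ∎

## 4 Safe Steering of the Unknown Plant

The tube does not depend on the slope of $w$. Therefore the map that sends a nominal endpoint to "target minus final deviation" takes $\mathcal N$ into itself. Brouwer's theorem then gives a safe transfer that hits the target for any given model. A transfer planned with a model that fits the data can miss only by visiting new states.

Let $\Lambda=\max_{\Delta\in L\mathcal D}\|\Delta\|$, and let $\mathcal G$ be the set of $\Lambda$-Lipschitz maps from $\mathbb R^n$ to $\mathcal W$.

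**Lemma 2.** Under Assumptions 1–3 there is a constant $c_1$ with the following property. Let $\delta\in(0,1]$, and let $I=[t_0,t_0+T]$ start at a mode boundary, with $T\ge1$ and $\varepsilon T\le\delta$. As long as they take place in $I$, transfers can perform the following tasks.

1. A *survey* of duration at most $c_1\delta^{-n}$ returns $g\in\mathcal G$ with $\|g(x)-w(t,x)\|\le c_1\delta$ for all $x\in\mathcal S$ and $t\in I$.
2. Any $k$ *requests*, each to bring $x$ within $c_1\delta$ of a point of $\mathcal S$, are served in total time at most $k\tau+c_1\delta^{-n}$. Free modes may be inserted between requests.

This also holds if $w$ is merely $\Lambda$-Lipschitz in $x$.

Lemmas 2–5 are proved in the appendix.

After a survey, Brouwer's theorem gives $\omega^\sharp\in\mathcal W$ with $\omega^\sharp=g(\bar x(\omega^\sharp,r(t_0)))$. We call $(x^\sharp,v^\sharp)=(\bar x,\bar v)(\omega^\sharp,r(t_0))$ the *estimated trim*. For $t\in I$,
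$$v(t)=v^\sharp\quad\Longrightarrow\quad \|R(t)\|\lesssim\delta+\|x(t)-x^\sharp\|.\tag{4}$$

## 5 Local Compensation with Uniform Performance Bounds

### 5.1 Switched Integral Action

Let $\hat R$ be $R$ with $\hat w$ in place of $w$. Given gains $G_1,\dots,G_N$ and a step length $h$, consider the free mode
$$\dot v=G_j\hat R.\tag{5}$$
A step *passes* if $\|\hat R\|$ at its end is at most half of its value at the start. The index $j$ is kept after a pass and advanced cyclically otherwise.

**Lemma 3.** Let Assumptions 1–3 hold and $L<L^*$. There are gains and constants $h,\rho,\varepsilon_0,c>0$ with the following property. If $\varepsilon\le\varepsilon_0$ and (5) starts at time $t_1$ with $\|R(t_1)\|\le\rho$, then the mode never has to stop, and
$$\|R(t)\|\lesssim e^{-c(t-t_1)}+\varepsilon\qquad(t\ge t_1).$$

### 5.2 Following Steady States through Folds

If $\pi$ changes sign, steady states can appear and disappear as $w$ drifts. With one uncertain channel, the controller can follow them by an approximate gradient flow.

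**Lemma 4.** Let Assumptions 1–3 hold and $q=1$. Suppose $(A_\Delta,B)$ is stabilizable for every $\Delta\in L\mathcal D$ with $\pi(\Delta)\ge0$. Then there are $\delta_0,\varepsilon_0,c_2>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$, then on any interval $I$ of length $\delta_0/\varepsilon$ that starts at a mode boundary, a survey, a request and a free mode achieve $\int_I\|R\|^2dt\le c_2$.

## 6 Formal Guarantees and Fundamental Limits

### 6.1 Obstructions for All Controllers

**Lemma 5.** Let $f=0$, $r=0$ and $\nu=0$. For each $L$ there are $M_0,l_0,c>0$ such that the following holds for $M\ge M_0$ and $0<l\le l_0$. For every controller, safe or not, each applicable bound below holds for some $w$ satisfying Assumption 1.

1. In all cases, $\operatorname{mean}E\ge cl$.
2. If $\pi(\Delta)\le0$ for some $\Delta\in L\mathcal D$, then $\operatorname{mean}E\ge c\sqrt l$. If $\pi(\Delta)<0$, then $\operatorname{peak}E\ge c$.
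3. Suppose that some $\Delta\in L\mathcal D$ has $\pi(\Theta\Delta)>0$ for all $\Theta$, and that $(A_\Delta,B)$ has an uncontrollable eigenvalue $\lambda$ with $\operatorname{Re}\lambda\ge0$. Then $\operatorname{peak}E\ge c$. If $\operatorname{Re}\lambda>0$, then $\operatorname{mean}E\ge c/\log(1/l)$.

We call a lower bound *unavoidable* if it holds in this sense. That is, it holds in the worst case for every controller, for large $M$ and small $l>0$, even with exact estimates and no constraints.

### 6.2 The Exact Threshold

**Theorem 1.** Let Assumptions 1–3 hold.

**(a)** If $L<L^*$, then for every $M$ there are a safe controller and constants $c,c'>0$, all independent of $l$ and $\nu$, such that for all admissible $f,w,r$,
$$\|\dot x(t)\|+\|z(t)-r(t)\|\le c'\big(e^{-ct}+l+\nu\big)\qquad\text{for almost all }t\ge0.\tag{6}$$
An error of order $l$ is unavoidable.

**(b)** If $L=L^*$, then $\operatorname{peak}E\ge c\sqrt l$ is unavoidable.

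**(c)** If $L>L^*$, then $\operatorname{peak}E\ge c$ is unavoidable, with $c>0$ independent of $l$.

*Proof.* (a) Take $\rho$ and $\varepsilon_0$ from Lemma 3. Fix $\delta$ so small that $\|x-x^\sharp\|\le c_1\delta$ gives $\|R\|\le\rho$ in (4). The controller performs a survey, requests $x^\sharp$, and starts (5) from $v=v^\sharp$. If the free mode cannot start or ever stops, it continues with transfers. It is safe by Lemma 1.

Put $T=1+\tau+2c_1\delta^{-n}$. If $\varepsilon\le\min\{\varepsilon_0,\delta/T\}$, then by Lemma 2 the law (5) starts before time $T$ with $\|R\|\le\rho$. Lemma 3 gives (6) from then on. Safety bounds $E$ uniformly, so enlarging $c'$ covers earlier times and larger $\varepsilon$. The last claim is Lemma 5(1).

(b) Let $\Delta\in L\mathcal D$ be irregular. If $\pi(\Theta\Delta)>0$ for all $\Theta$, then $(A_\Delta,B)$ is not stabilizable, and Lemma 5(3) applies. Otherwise Lemma 5(2) applies, because $\Theta\Delta\in L\mathcal D$ and $\operatorname{peak}E\ge\operatorname{mean}E$.

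(c) Take an irregular $\Delta\in L^*\mathcal D$. As in (b), either Lemma 5(3) applies or $\pi(\Delta')\le0$ for some $\Delta'\in L^*\mathcal D$.

In the second case, consider $\Theta\mapsto\pi(\Theta\Delta'L/L^*)$. Each diagonal entry of $\Theta$ changes $P$ by a matrix of rank at most one, so this function is affine in each entry. Its nonpositive value at $\Theta=(L^*/L)I$ is therefore a convex combination, with positive weights, of its values at the vertices of $[0,1]^q$. The value at $\Theta=0$ is $1$, so some vertex value is negative. Lemma 5(2) gives the claim. ∎

### 6.3 Beyond the Threshold

**Theorem 2.** Let Assumptions 1–3 hold, with $\varepsilon>0$ small and known to the controller.

**(a)** For every $L$, some safe controller guarantees
$$\operatorname{mean}E\lesssim\frac1{\log(1/\varepsilon)}.$$
This also holds if $w$ is merely $\Lambda$-Lipschitz in $x$. The order $1/\log(1/l)$ is unavoidable under the hypothesis of Lemma 5(3) with $\operatorname{Re}\lambda>0$.

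**(b)** Let $q=1$, and let $(A_\Delta,B)$ be stabilizable for every $\Delta\in L\mathcal D$ with $\pi(\Delta)\ge0$. Then some safe controller guarantees $\operatorname{mean}E\lesssim\sqrt\varepsilon$. The order $\sqrt l$ is unavoidable if $L\ge L^*$.

*Proof.* (a) Put
$$k_0=\|A\|+\Lambda\|B_u\|+1,\quad H=c\log(1/\varepsilon),\quad \delta=e^{-(k_0+1)H},\quad T=H\delta^{-n}.$$
For a small constant $c$ and small $\varepsilon$, we have $\varepsilon T\le\delta$.

Work in blocks of length $T$. In each block, perform a survey, and then alternate between requesting $x^\sharp$ and holding $v=v^\sharp$ for time $H$. At the end of the block, complete any running transfer and discard the data.

During a hold, Gronwall's inequality gives $\|x-x^\sharp\|\lesssim\delta e^{k_0H}=e^{-H}$. For small $\varepsilon$, the state thus stays in the interior of $\mathcal S$, and $\|R\|\lesssim e^{-H}$ by (4). By Lemma 2, transfers occupy time $O(\delta^{-n}+T/H)=O(T/H)$ in each block, and $R$ is bounded during them. Hence $\operatorname{mean}E\lesssim1/H$. The lower bound is Lemma 5(3).

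(b) Apply Lemma 4 on consecutive intervals. By the Cauchy–Schwarz inequality, the average of $\|R\|$ on each interval is at most $\sqrt{c_2\varepsilon/\delta_0}$. If $L\ge L^*$, then $L\mathcal D$ contains an irregular $\Delta$, and the hypothesis forces $\pi(\Delta)\le0$. Lemma 5(2) applies. ∎

### 6.4 Computational Complexity

A survey uses on the order of $\delta^{-n}$ transfers, and each requires a fixed-point computation. The constants in (6) can therefore be very large, and the theorems describe what is attainable rather than an efficient design. In Theorem 1(a), this cost is paid once, at an accuracy $\delta$ that does not depend on $l$ or $\nu$. Afterwards, for small $\varepsilon$, only (5) and one comparison per step are needed.

## 7 Case Studies

The examples are analytical. In each, the amplitudes are taken small enough for Assumption 3 to hold.

### 7.1 F-16 Longitudinal Motion

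In the model of [1], $z$ consists of the pitch angle $x_1+x_3$ and the flight path angle $x_1$. The left null space of $B$ is spanned by $(1,0,1)$, and
$$\tfrac{d}{dt}(x_1+x_3)=0.9997\,x_2+0.2122\,w.$$
Let $s$ be the entry of $\Delta$ that multiplies the pitch rate $x_2$. Then $\pi(\Delta)=0$ exactly when $0.9997+0.2122s=0$, and an uncontrollable mode requires the same equation.

With Lipschitz constants measured in the $\infty$-norm, as in [1], this gives $L^*\approx4.71$. If $w$ does not depend on the pitch rate, then $L^*=\infty$.

### 7.2 An Infinite Gap to the Small-Gain Condition

Consider
$$\dot x_1=x_1+x_2+w(t,x_3),\quad \dot x_2=-x_1+x_2+x_3,\quad \dot x_3=u,\quad z=x_3,$$
with $|\partial w/\partial x_3|\le L$. For a frozen slope $s$, the first two states have eigenvalues $1\pm i$ and are driven by $x_3$ through the nonzero real vector $(s,1)^\top$. Every frozen pair is therefore controllable, and $\pi\equiv1$. Hence $L^*=\infty$.

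On the other hand, $\psi=x_1-ix_2$ satisfies $\dot\psi=(1+i)\psi+w-ix_3$. Under any stabilizing linear time-invariant controller, the transfer function from $w$ to $x_3$ must equal $-i$ at the point $1+i$. Its $\mathcal H_\infty$ and $\mathcal L_1$ norms are thus at least $1$, so the small-gain condition requires $L<1$.

### 7.3 One Plant with All Three Rates

Consider
$$\dot x_1=-x_1+x_3+w(t,x_3),\quad \dot x_2=x_2+2x_3-w(t,x_3),\quad \dot x_3=u,\quad z=x_1,$$
with $|\partial w/\partial x_3|\le L$. A frozen slope $s$ gives $\pi=1+s$. Stabilizability fails only at $s=2$, where $\lambda=1$. Thus $L^*=1$. For $\nu=0$, large $M$ and $l\to0$, the best guaranteed errors have the following orders.

| Slope bound | $\operatorname{peak}E$ | $\operatorname{mean}E$ |
|---|---|---|
| $L<1$ | $l$ | $l$ |
| $1<L<2$ | $1$ | $\sqrt l$ |
| $L\ge2$ | $1$ | $1/\log(1/l)$ |

## 8 Conclusion

Given room in the constraints, a smooth unmatched uncertainty can be compensated up to an error proportional to its drift rate, for every curvature bound, exactly when all frozen linearizations pass the classical test for integral control. Beyond this threshold, recurring errors of fixed size are unavoidable in the worst case. Their time average can still be made to vanish with the drift rate.

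The lower bounds concern the output error together with the state velocity, and the output alone may be easier to regulate. The exact threshold without differentiability remains open, as do the optimal mean rates outside the cases in Theorem 2. A cheaper replacement for the survey would be needed for practical use.

## References

[1] R. Tao, P. Zhao, I. Kolmanovsky, N. Hovakimyan. Robust adaptive MPC in the presence of nonlinear time-varying uncertainties: An uncertainty compensation approach. arXiv:2603.00283, 2026.

[2] D. Q. Mayne, M. M. Seron, S. V. Raković. Robust model predictive control of constrained linear systems with bounded disturbances. *Automatica* 41, 2005.

[3] N. Hovakimyan, C. Cao. *$\mathcal L_1$ Adaptive Control Theory*. SIAM, 2010.

[4] E. J. Davison. The robust control of a servomechanism problem for linear time-invariant multivariable systems. *IEEE Trans. Autom. Control* 21, 1976.

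[5] S. J. Kuntz, J. B. Rawlings. Offset-free model predictive control: Stability under plant-model mismatch. Preprint, 2024.

[6] J. W. Simpson-Porco. Analysis and synthesis of low-gain integral controllers for nonlinear systems. *IEEE Trans. Autom. Control* 66, 2021.

[7] H. K. Khalil. Universal integral controllers for minimum-phase nonlinear systems. *IEEE Trans. Autom. Control* 45, 2000.

[8] B. T. Lopez, J.-J. E. Slotine. Universal adaptive control of nonlinear systems. *IEEE Control Syst. Lett.* 6, 2022.

[9] J. Berberich, J. Köhler, M. A. Müller, F. Allgöwer. Linear tracking MPC for nonlinear systems, Part II: The data-driven case. *IEEE Trans. Autom. Control* 67, 2022.

[10] M. Prajapat, J. Köhler, M. N. Zeilinger, A. Krause. Safe and near-optimal control with online dynamics learning. arXiv:2509.16650, 2025.

[11] L.-L. Xie, L. Guo. How much uncertainty can be dealt with by feedback? *IEEE Trans. Autom. Control* 45, 2000.

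[12] J. Bernat, J. Llibre. Counterexample to Kalman and Markus–Yamabe conjectures in dimension larger than 3. *Dyn. Contin. Discrete Impuls. Syst.* 2, 1996.

[13] A. Aswani, H. Gonzalez, S. S. Sastry, C. Tomlin. Provably safe and robust learning-based model predictive control. *Automatica* 49, 2013.

[14] D. L. Lukes. Global controllability of nonlinear systems. *SIAM J. Control* 10, 1972.

[15] D. Ho, H. Le, J. Doyle, Y. Yue. Online robust control of nonlinear systems with large uncertainty. *AISTATS*, 2021.

[16] I. Kaminer, A. M. Pascoal, P. P. Khargonekar, E. E. Coleman. A velocity algorithm for the implementation of gain-scheduled controllers. *Automatica* 31, 1995.

[17] M. Fu, B. R. Barmish. Adaptive stabilization of linear systems via switching control. *IEEE Trans. Autom. Control* 31, 1986.

[18] D. E. Miller, E. J. Davison. The self-tuning robust servomechanism problem. *IEEE Trans. Autom. Control* 34, 1989.

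## A Proofs

### A.1 Proof of Lemma 2

*Attempts.* An attempt at a target $x^\circ\in\mathcal S$, started at time $t$, proceeds as follows. Choose $g\in\mathcal G$ with
$$\|g(x(s))-\hat w(s)\|\le\delta\qquad(t_0\le s\le t).\tag{7}$$
The map $w(t_0,\cdot)$ qualifies, because $lT+\nu\le\varepsilon T\le\delta$. If the hypothesis on $\varepsilon$ fails and no such map exists, the controller uses $g=0$.

For a transfer to $y\in\mathcal N$, predict the deviation by
$$\dot{\hat e}=A_m\hat e+B_ug(x_{\rm n}+\hat e),\qquad \hat e(t)=e(t).$$
The value $\hat e(t+\tau;y)$ is continuous in $y$. It lies in $\mathcal Z$, since it is the response of (3) to the true inputs up to time $t$, followed by values of $g$ and $d=0$.

Thus $y\mapsto x^\circ-\hat e(t+\tau;y)$ maps $\mathcal N$ continuously into $\mathcal S\oplus\mathcal Z\subset\mathcal N$. By Brouwer's theorem it has a fixed point $y$. Execute the transfer to this $y$. Its predicted final state is $y+\hat e(t+\tau;y)=x^\circ$.

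*Failures.* Suppose that every state $x(s)$ during the attempt lies within $\delta$ of some $x(s')$ with $s'\in[t_0,t]$. Passing through $g(x(s'))$, $\hat w(s')$ and $w(s',x(s'))$ gives
$$\|g(x(s))-w(s,x(s))\|\le\Lambda\delta+\delta+\nu+lT+\Lambda\delta\le2(\Lambda+1)\delta.$$
Also $\|d\|\le\|B\|\delta$. By Gronwall's inequality, the attempt ends within $c_0\delta$ of $x^\circ$, for a constant $c_0$.

Call an attempt *failed* if it ends farther away. Each failed attempt contains a state at distance more than $\delta$ from all states visited in $I$ before that attempt. These states form a $\delta$-separated subset of $\mathcal X$, so $O(\delta^{-n})$ attempts fail in total. Serving each request by attempts until one succeeds proves (2).

For (1), request each point of a $\delta$-net of $\mathcal S$ with $O(\delta^{-n})$ points, and then choose $g$ by (7). Every point of $\mathcal S$ is now within $(c_0+1)\delta$ of a visited state. The estimate above, with this distance, gives (1). ∎

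### A.2 Proof of Lemma 3

*Residual dynamics.* Almost everywhere, $\frac d{dt}w(t,x(t))=J\dot x+O(l)$. The first block of $R$ is $\dot x-d$, and $\hat R-R=O(\nu)$. Hence
$$\dot R=\big(\mathcal A(J(t,x))+\mathcal BG_j\big)R+O(\varepsilon),\qquad \mathcal A(\Delta)=\begin{bmatrix}A_\Delta&0\\ C&0\end{bmatrix},\quad \mathcal B=\begin{bmatrix}B\\0\end{bmatrix}.$$

For regular $\Delta$, the pair $(\mathcal A(\Delta),\mathcal B)$ is stabilizable. Indeed, its Hautus test at $\lambda\ne0$ reduces to that of $(A_\Delta,B)$, and at $\lambda=0$ to invertibility of $P(\Delta)$.

We can therefore cover $L\mathcal D$ by compact sets $\mathcal K_1,\dots,\mathcal K_N$ and choose gains such that $\mathcal A(\Delta)+\mathcal BG_j$ is Hurwitz for $\Delta\in\mathcal K_j$. Choose $h$ such that all these matrices have exponentials of norm at most $1/8$ at time $h$.

*One step.* Let $R_k$ be $\|R\|$ at the start of step $k$. By Gronwall's inequality, there are $\Gamma\ge1$ and $\vartheta>0$ such that $\|\hat R-R\|\le\Gamma\varepsilon$ and:

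- (A) During any step, $\|R\|\le\Gamma(R_k+\varepsilon)$.
- (B) If the gain is $G_j$ and $J$ stays within $\vartheta$ of a fixed matrix in $\mathcal K_j$, then $R_{k+1}\le R_k/4+\Gamma\varepsilon$.

A passing step has $R_{k+1}\le R_k/2+2\Gamma\varepsilon$. A step as in (B) passes whenever $R_k\ge10\Gamma\varepsilon$.

*Drift of the Jacobian.* The map $w(t,\cdot)-w(s,\cdot)$ is bounded by $l|t-s|$ and has a $2M$-Lipschitz derivative. By Taylor's formula, this derivative has norm at most $2l|t-s|/a+Ma$ for every $a>0$. Therefore
$$\|J(t,x)-J(s,y)\|\le M\|x-y\|+3\sqrt{Ml|t-s|}.\tag{8}$$

*One window.* Choose an integer $p\ge N$ with $\Gamma^N2^{N-p}\le1/2$. Consider a window of $p$ steps that starts with $R_0\le\rho$. By (A), $\|R\|\le(2\Gamma)^p(R_0+\varepsilon)$ on the window.

Take $\rho$ and $\varepsilon_0$ small. Then (2) keeps $(x,v)$ in the interior of $\mathcal S\times\mathcal V$, so the mode does not stop. Since $\|\dot x\|\lesssim\|R\|+\varepsilon$, (8) keeps $J$ within $\vartheta$ of its value at the start of the window. This value lies in some $\mathcal K_j$.

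If $R_k<10\Gamma\varepsilon$ for some $k<p$, then $R_p\lesssim\varepsilon$ by (A). Otherwise every step with gain $G_j$ passes. Because the index advances cyclically, at most $N-1$ steps then fail. In both cases,
$$R_p\le R_0/2+c_3\varepsilon,$$
where $c_3$ depends only on $\Gamma$ and $p$. Reduce $\varepsilon_0$ so that $c_3\varepsilon_0\le\rho/2$. Then $R_p\le\rho$, and induction over windows completes the proof. ∎

### A.3 Proof of Lemma 4

We work with a small $\delta$, fixed at the end as $\delta_0$. Let $I=[t_0,t_0+\delta/\varepsilon]$, where $\varepsilon\le\delta$ is small enough for a survey and a request to fit in $I$.

*A scalar equation.* Put $\xi_0=\bar x(1,0)$. The matrix determinant lemma gives $\pi(\Delta)=1-\Delta\xi_0$. Define
$$\varphi(t,\omega)=w\big(t,\bar x(\omega,r(t))\big)-\omega,\qquad |\omega|\le b_1+\eta'.$$
Here $\eta'>0$ is so small that $\bar x$ and $\bar v$ stay within $\eta/2$ of $\bar x(\mathcal W,\mathcal R)$ and $\bar v(\mathcal W,\mathcal R)$.

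The function $\varphi$ is $O(l)$-Lipschitz in $t$. Its derivative $\partial_\omega\varphi=-\pi(J(t,\bar x))$ is $M'$-Lipschitz in $\omega$, for a constant $M'>0$. It is at least $\eta'$ at the left endpoint and at most $-\eta'$ at the right endpoint.

After a survey, $\hat\varphi(\omega)=g(\bar x(\omega,r(t_0)))-\omega$ is within $c_4\delta$ of $\varphi(t,\omega)$ for all $t\in I$, where $c_4$ is a constant. Let $\omega_+$ be the first point where $\hat\varphi=-c_4\delta$, and let $\omega_-$ be the last earlier point where $\hat\varphi=c_4\delta$. Both exist for small $\delta$. With $\Omega=[\omega_-,\omega_+]$, we have for all $t\in I$
$$\varphi(t,\omega_-)\ge0\ge\varphi(t,\omega_+),\qquad |\varphi|\le2c_4\delta\ \text{ on }\Omega.\tag{9}$$

Suppose $\partial_\omega\varphi=s>0$ at a point of $\Omega$. The slope is then at least $s/2$ within distance $s/(2M')$ of that point. By the signs in (9), this neighborhood cannot contain $\Omega$. So $\varphi$ rises by at least $s^2/(4M')$ inside $\Omega$, which gives $s\lesssim\sqrt\delta$. Hence $\pi(J(t,\bar x))\ge-O(\sqrt\delta)$ on $\Omega$.

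*The control law.* Let $\hat\Delta(\omega)$ be the forward-difference gradient of $g$ at $\bar x(\omega,r(t_0))$, with step $\sqrt\delta$. It is Lipschitz in $\omega$, and it is within $O(\sqrt\delta)$ of $J(t,\bar x(\omega,r(t)))$ for $t\in I$.

Fix a compact neighborhood $\mathcal K$ of $\{\Delta\in L\mathcal D:\pi(\Delta)\ge0\}$ on which $(A_\Delta,B)$ is stabilizable. For small $\delta$, compactness gives $\hat\Delta(\Omega)\subset\mathcal K$.

The LQR gain $K$ with identity weights depends smoothly on the stabilizable pair. So do the Hurwitz matrix $A_c=A_\Delta+BK$, the solution $Q\succ0$ of $A_c^\top Q+QA_c=-I$, and the vector $a=-A_c^{-1}B_u\ne0$. Evaluate these at $\hat\Delta(\omega)$. Their norms, and those of $Q^{-1}$ and $1/\|a\|$, are bounded independently of $\delta$.

Request $\bar x(\omega_-,r(t_0))$. Then, starting from $\omega=\omega_-$, apply
$$\xi=x-\bar x(\omega,r),\qquad v=\bar v(\omega,r)+K\xi,\qquad \dot\omega=\kappa y,\qquad y=\frac{a^\top\xi}{\|a\|^2},$$
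with $\dot\omega$ set to zero when it points out of $\Omega$. Choose $\kappa\in(0,\sqrt\delta]$, depending only on $\delta$ and the problem data, so that $\kappa$ times the Lipschitz constants of $Q$ and $a$ in $\omega$ is at most $\sqrt\delta$.

*Dissipation.* Put $\zeta=\xi-a\varphi$. While $\|\xi\|\le\sqrt\delta$, we have
$$w(t,x)-\omega=\varphi+\hat\Delta\xi+O(\sqrt\delta\|\xi\|),\qquad |\dot\omega|\lesssim\kappa\|\xi\|.$$
Since $A_c\xi+B_u\varphi=A_c\zeta$, it follows that $\dot\zeta=A_c\zeta+O(\sqrt\delta\|\xi\|+\varepsilon)$. Thus
$$\tfrac d{dt}\,\zeta^\top Q\zeta\le-\|\zeta\|^2+O(\sqrt\delta)\big(\|\zeta\|^2+\varphi^2\big)+O(\varepsilon\|\zeta\|).\tag{10}$$
Initially $\zeta=O(\delta)$. By (9), (10) and $\varepsilon\le\delta$, both $\zeta$ and $\xi$ remain $O(\delta)$. For small $\delta$, the condition $\|\xi\|\le\sqrt\delta$ therefore persists, and the mode does not stop in $I$.

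Let $\Phi(t,\omega)=-\int_{\omega_-}^\omega\varphi(t,s)\,ds$. Then $\dot\Phi=-\varphi\dot\omega+O(\varepsilon)$ and $y=\varphi+O(\|\zeta\|)$. When $\dot\omega$ is set to zero, (9) gives $\varphi y\le0$, and hence $|\varphi|\lesssim\|\zeta\|$. In either case,
$$\dot\Phi/\kappa\le-\varphi^2/2+c_5\|\zeta\|^2+O(\varepsilon/\kappa),$$
with $c_5$ independent of $\delta$. Adding $c_5+1$ times (10) gives, for small $\delta$,
$$\tfrac d{dt}\big(\Phi/\kappa+(c_5+1)\zeta^\top Q\zeta\big)\le-\tfrac14\big(\varphi^2+\|\zeta\|^2\big)+O(\varepsilon/\kappa).$$

Now fix $\delta=\delta_0$, and with it $\kappa$. The differentiated function is bounded, and $\varepsilon|I|=\delta_0$. So the integral of $\varphi^2+\|\zeta\|^2$ is bounded by a constant. Finally, $\|R\|\lesssim|\varphi|+\|\zeta\|$ in the free mode, while the survey and the request take bounded time with bounded $R$. ∎

### A.4 Proof of Lemma 5

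Here $R=(\dot x,Cx)$, so $\|R\|\le E$. Fix a smooth odd function $\sigma$ with $\sigma(s)=s$ on $[-1,1]$, $0\le\sigma'\le1$, $|\sigma|\le2$ and bounded $\sigma''$. Put $\sigma_\alpha(s)=\alpha\sigma(s/\alpha)$ and $\beta=\min_ib_i/4$.

Let $\Delta_i$ denote the $i$th row of $\Delta$. The gradient of $\sigma_\alpha(\Delta_ix)$ lies on the segment from $0$ to $\Delta_i$, and its curvature does not depend on $l$. The uncertainties below are therefore admissible for a fixed $M_0$.

*A sweep argument.* Let $\mu(t)$ be a triangular wave of amplitude $a$ and slope $\pm l$, and let $s$ be a fixed linear function of $x$. Suppose that, for a constant $\alpha>0$ and both signs,
$$\|R\|<\gamma\ \text{ and }\ \pm\mu\ge a/2\quad\Longrightarrow\quad\pm s\ge\alpha .$$
A period lasts $4a/l$, and each phase $\pm\mu\ge a/2$ lasts $a/l$. In every period, either $\|R\|\ge\gamma$ almost everywhere in one phase, or $s$ takes values both above $\alpha$ and below $-\alpha$ (inclusive). In the second case, the integral of $\|\dot x\|$ over the period is at least a positive constant. Hence
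$$\operatorname{mean}E\ge c\min\{\gamma,\ l/a\}.\tag{11}$$

**(1)** Take $w=\mu\mathbf e_1$ with $a=b_1$. By (2), $x=\mu\xi_0+O(\|R\|)$, where $\xi_0=\bar x(\mathbf e_1,0)$. This vector is nonzero because $B_u\mathbf e_1\notin\operatorname{range}B$. Apply (11) with $s=\xi_0^\top x$ and a small constant $\gamma$.

**(2)** For an index set $\mathcal J$, let $\Delta^{\mathcal J}$ keep the rows in $\mathcal J$ and set the others to zero. If $\pi(\Delta)<0$, first scale $\Delta$ by a factor slightly below $1$, so that $\pi(\Delta)$ stays negative and no $\pi(\Delta^{\mathcal J})$ vanishes. This is possible because each of these is a nonzero polynomial in the factor.

Take a minimal $\mathcal J$ with $\pi(\Delta^{\mathcal J})\le0$. Pick $j\in\mathcal J$, and put $\Delta'=\Delta^{\mathcal J\setminus\{j\}}$. The function $\pi(\Theta\Delta')$ is affine in each entry of $\Theta$ and positive at all vertices, so it is positive for all $\Theta$. The determinant lemma gives
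$$k:=-[\Delta_j\ \ 0]\,P(\Delta')^{-1}\begin{bmatrix}B_u\mathbf e_j\\0\end{bmatrix}=1-\frac{\pi(\Delta^{\mathcal J})}{\pi(\Delta')}\ge1,$$
and $k>1$ if $\pi(\Delta)<0$.

Set $w_i=\sigma_\beta(\Delta'_ix)$ for $i\ne j$, and let $|w_j|\le6\alpha$. At almost every time there is a $\Theta$ with
$$R=P(\Theta\Delta')\begin{bmatrix}x\\u\end{bmatrix}+\begin{bmatrix}B_u\mathbf e_j\\0\end{bmatrix}w_j.\tag{12}$$
Thus $\|x\|\lesssim\|R\|+\alpha$. Fix $\alpha\le b_j/6$ so small that $\|R\|\le\alpha$ implies $|\Delta_i'x|\le\beta$ for all $i$. At such times we may take $\Theta=I$. With $s=\Delta_jx$, (12) then gives
$$|s-kw_j|\le c_6\|R\|\qquad\text{whenever }\|R\|\le\alpha.\tag{13}$$

*Mean error.* Take $w_j=\sigma_\alpha(s)/k+\mu$ with $a=\sqrt l$. Then (13) reads $|s-\sigma_\alpha(s)-k\mu|\le c_6\|R\|$. The function $s-\sigma_\alpha(s)$ is nondecreasing and vanishes on $[-\alpha,\alpha]$. So (11) applies with $\gamma=\sqrt l/(2c_6)$, and $\operatorname{mean}E\ge c\sqrt l$.

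*Peak error.* Let $k>1$, and take $w_j=\sigma_\alpha(s)+\mu$ with $a=4\alpha$. Fix $\gamma\in(0,\alpha]$ with $c_6\gamma<\min\{1,k-1\}\alpha$. Suppose that eventually $\|R\|\le\gamma$ almost everywhere. By (13) and continuity, eventually
$$|s-k\sigma_\alpha(s)-k\mu|\le c_6\gamma .$$
Then $s<-\alpha$ when $\mu=-4\alpha$, and $s>\alpha$ when $\mu=4\alpha$. While $\mu$ increases, $s$ must therefore pass through $-\alpha$ and later through $\alpha$. The inequality forces $\mu>0$ at the first time and $\mu<0$ at the second, a contradiction. Hence $\operatorname{peak}E\ge\gamma$.

**(3)** Let $p\ne0$ satisfy $p^*A_\Delta=\lambda p^*$ and $p^*B=0$. Since $(A,B)$ is controllable, $p^*B_u\mathbf e_j\ne0$ for some $j$. Take $w_i=\sigma_\beta(\Delta_ix)$ for all $i$, and add a signal $\mu(t)$ with $|\mu|\le l$ to component $j$.

As in (12), $\|x\|\lesssim\|R\|+l$ almost everywhere. Choose $\beta'>0$ such that no saturation is active when $\|x\|\le\beta'$. For small $l$, almost everywhere,
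$$\|x\|\ge\beta'/2\quad\Longrightarrow\quad\|R\|\ge c.\tag{14}$$
While $\|x\|\le\beta'$, the variable $\psi=p^*x$ satisfies $\dot\psi=\lambda\psi+p^*B_u\mathbf e_j\,\mu$, whatever the control.

Let $\chi(s)=\min\{s,h_0-s\}$ on $[0,h_0]$, with $h_0\le1$ so small that
$$\zeta_0=p^*B_u\mathbf e_j\int_0^{h_0}e^{\lambda(h_0-s)}\chi(s)\,ds\ne0.$$
On the step $[kh_0,(k+1)h_0]$, set $\mu=\pm l\chi(t-kh_0)$. With $\psi_k=\psi(kh_0)$, choose the sign so that $\pm\operatorname{Re}(\bar\zeta_0e^{\lambda h_0}\psi_k)\ge0$. The controller is deterministic and causal, so this recursion defines one fixed $l$-Lipschitz function $\mu$.

On every step during which $\|x\|\le\beta'$,
$$|\psi_{k+1}|^2\ge e^{2h_0\operatorname{Re}\lambda}|\psi_k|^2+l^2|\zeta_0|^2.$$
Hence $\|x\|>\beta'$ at arbitrarily late times, and (14) gives $\operatorname{peak}E\ge c$.

If $\operatorname{Re}\lambda>0$, the growth is geometric. Every window of length $c_7\log(1/l)\ge1$, for a suitable constant $c_7$, then contains a time with $\|x\|>\beta'$. On such a window, either $\|x\|\ge\beta'/2$ throughout and (14) applies, or $\int\|\dot x\|\,dt\ge\beta'/2$. Each window thus contributes at least a positive constant to $\int E\,dt$, so $\operatorname{mean}E\ge c/\log(1/l)$. ∎
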